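# The Cost of Averaging in Greedy Decision Tree Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

CART averages the labels over all other coordinates before it evaluates a cut, whereas the Influence criterion conditions on all of them. This paper determines what the averaging costs. We study criteria of order $h$, which condition on $h-1$ coordinates, for Lipschitz targets and uniform features in dimension $d$. Up to logarithmic factors, the best greedy learner of order $h<d$ needs $\varepsilon^{-p}$ samples for excess error $\varepsilon$, where
$$(2h+\tfrac52)(3/2)^{d-h-1}\le p\le(2h+1)(3/2)^{d-h}.$$
Thus every coordinate that is averaged out multiplies the exponent by about $3/2$. The exponent is exactly $2(3/2)^d$ for the CART criterion and lies between $2d+\frac12$ and $2d+1$ for Influence, while the minimax exponent is $d+2$. The lower bounds hold however the nodes without a significant gain are split. We also show that Breiman's random forest, with any number of trees and the usual numbers of candidate features, has a worst-case exponent that grows faster than every polynomial in $d$.

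**Keywords** Decision tree · Consistency rate · Influence · Lower bound · Random forest

## 1 Introduction

Decision trees and their ensembles are among the most widely used learners for tabular data. CART (Breiman et al., 1984) cuts each node along the coordinate and at the threshold with the largest purity gain, and random forests (Breiman, 2001) average many such trees. Since the gain is computed after averaging over the other coordinates, it can vanish for every cut although the target is far from constant.

Zheng et al. (2026) singled out this zero gain as the obstacle to a general consistency theory. Their InfCART evaluates the gain on each line parallel to the cut coordinate and averages afterwards. Their GridCART estimates this Influence gain on a grid, restricts the thresholds to that grid, and attains the minimax rate $n^{-1/(d+2)}$ for Lipschitz targets.

GridCART changes both the criterion and the thresholds, so its guarantee does not reveal the role of either. Does the zero gain cost samples, or does it only obstruct proofs? Would it suffice to repair the zero-gain nodes, or to condition on a few coordinates instead of all? Does the randomization in a forest remove the difficulty? We answer these questions as follows.

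1. We prove a lower bound for a hierarchy of criteria that runs from CART ($h=1$) to Influence ($h=d$). It allows arbitrary cuts at nodes without a significant gain, and data-driven pruning.
2. We give a greedy learner of each order whose exponent is within a factor $3/2$ of the lower bound, and equal to it for $h=1$. Hence an exponent polynomial in $d$ is possible exactly when the criterion conditions on all but $\mathcal O(\log d)$ coordinates. Even Influence is not minimax when the thresholds are unrestricted.
3. For random forests with $m\ge100\log d$ candidate features, we construct a fixed smooth target on which the squared error is at least $n^{-\exp(-\sqrt{m\log d}/6)}$, even with noiseless labels.

Section 2 discusses earlier work and Section 3 defines the learners. Sections 4 and 5 present the results for trees and forests. Sections 6 and 7 give limitations and conclusions. The proofs are in the appendices.

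## 2 Related Work

**Consistency of decision trees:** CART is consistent for additive targets (Scornet et al., 2015; Klusowski & Tian, 2024) and converges polynomially under a sufficient-impurity-decrease condition (Chi et al., 2022; Mazumder & Wang, 2023). With further structural conditions it attains pointwise minimax rates (Xu et al., 2026). Label-independent Mondrian trees are minimax for Lipschitz targets (Mourtada et al., 2020). We study label-dependent trees under the Lipschitz condition alone.

**Lower bounds:** Biau et al. (2008) made greedy forests inconsistent through a specially built feature distribution. Cattaneo et al. (2022) proved slow pointwise convergence of CART, and Tan et al. (2022) showed that trees cannot exploit additivity. Closest to our work, Tan et al. (2024) proved that greedy trees and forests on binary features can need $\exp(\Omega(d))$ samples for sparse targets. There greedy learning loses its advantage over a nonadaptive partition. Here it is far worse than a plain histogram, with a sample size doubly exponential in $d$. That main effects can distract CART from a pure interaction was observed by Ferreira (2019) and Blum et al. (2024). Our construction nests this effect.

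**Influence-based tree learning:** Blanc et al. (2020b) analyzed Influence-based splitting for Boolean functions, and Blanc et al. (2020a) introduced a criterion based on small sets of coordinates. Zheng et al. (2026) carried Influence to real-valued features. To our knowledge, it was not known how the statistical rate depends on the order of the criterion.

## 3 Preliminaries

**Setting:** Let $d\ge2$. We observe $n$ independent copies of $(X,Y)$, where $X$ is uniform on $[0,1]^d$, $Y\in[0,1]$, and $\eta(x)=\mathbb E[Y\mid X=x]$ is 1-Lipschitz. These problems satisfy the assumptions of Zheng et al. (2026). For binary labels, with Bayes classifier $f^\star$, the excess error is
$$R(f)-R^\star=\mathbb E\big[|2\eta(X)-1|\,\mathbb I\{f(X)\ne f^\star(X)\}\big].$$
It is at most $2\|\hat\eta-\eta\|_2$ when $f=\mathbb I\{\hat\eta>1/2\}$.

Logarithms are natural, and $n$ is always sufficiently large. Positive constants $c,C$ may change from line to line and depend only on $d$ and on the penalty $\lambda$ below.

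**Tree:** A node is a box $t=\prod_iI_i$ with side lengths $w_i$ and volume $|t|$. It contains $N(t)$ samples with mean label $\hat\mu(t)$, which is zero if $t$ is empty. The average of $\eta$ on $t$ is $\mu(t)$. We measure its size by
$$M(t)=n|t|/\log n.$$
A cut $(k,s)$ creates $t_L=t\cap\{x_k<s\}$ and $t_R=t\setminus t_L$. A learner's thresholds along $k$ are averages of two observed values of that coordinate, so every split of the samples is available.

**Scores:** The score of a cut is
$$S(t,k,s)=\frac{\sqrt{|t_L||t_R|}}{|t|}\,|\mu(t_L)-\mu(t_R)|.$$
Its square is the decrease in variance, which is proportional to the Gini gain for binary labels. The empirical score $\hat S$ uses $N$ and $\hat\mu$ in place of volume and $\mu$, and is zero if a child is empty.

**Definition 1** *(Score of order $h$)* A binning $P$ of order $h$ for $(t,k)$ selects at most $h-1$ sides other than $k$ and divides each into at most $n$ equal parts. This partitions $t$ into $|P|$ boxes, called tubes. Define
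$$S(t,k,s;P)=\Big(\frac1{|P|}\sum_{b\in P}S(b,k,s)^2\Big)^{1/2},$$
and define $\hat S(t,k,s;P)$ in the same way.

For $h=1$ this is the CART score. For $h=d$, its square tends to the variance-Influence gain of $\eta$ (Zheng et al., 2026, Section 7.2) as the bins shrink. Fine binnings are noisy, so the resolution is selected with a penalty.

**Definition 2** *($h$-greedy tree)* Fix $\lambda\ge\lambda_0(d)$, where $\lambda_0(d)$ is specified in Appendix A, and let
$$\hat U(t,k,s;P)=\hat S(t,k,s;P)-\lambda\sqrt{|P|/M(t)}.$$
A node is *significant* if the maximum of $\hat U$ over cuts and binnings of order $h$ is positive. A tree is $h$-greedy if each significant internal node is cut at a maximizer.

Other nodes may be cut in any way, and any node may be made a leaf. For $h=1$ the penalty does not affect the maximizer, so every pruned CART tree is 1-greedy.

**Definition 3** *(Local learner)* A learner is local if every box $t$ has a list of $n^{\mathcal O(1)}$ labeled trees with root $t$ such that:

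- the list is determined by the features, the random seed, and the labels of the samples in $t$;
- whenever $t$ is a node of the output, the subtree below $t$ belongs to the list.

This expresses recursive partitioning. It covers CART with a depth limit, a minimum size for splitting, a gain threshold, or cost-complexity pruning, however the parameter is tuned. Each of these rules produces at most $n$ subtrees below a given node.

## 4 From CART to Influence

### 4.1 Lower Bound

**Theorem 1** *Let $1\le h\le d$, $\bar h=\min(h,d-1)$, and*
$$p^-=(2\bar h+\tfrac52)(3/2)^{d-\bar h-1}.$$
*For every local $h$-greedy learner $\hat f$ and all large $n$, there is a binary problem with uniform features and 1-Lipschitz $\eta$ such that*
$$\mathbb E[R(\hat f)]-R^\star\ge c\,(\log n)^{-2d}\,n^{-1/p^-}.$$

By the plug-in inequality, the same bound holds for the root mean squared error of regression trees.

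The mechanism is as follows. A trend in one coordinate stays significant until a node of size $M$ has been sliced to width $M^{-1/3}$, which leaves size $M^{2/3}$. Meanwhile, a pure interaction among $h+1$ other coordinates has zero gain. We nest such interactions so that the first cut into one exposes a new trend, while one of two inner copies survives intact. This repeats $d-h-1$ times.

After that the criterion sees every remaining coordinate. However, an oscillation with amplitude and period $a$ has a score of only about $a^2$. Other sides are therefore cut to width $a^2$ instead of $a$, which accounts for the term $2h$.

### 4.2 A Nearly Matching Learner

Let
$$p^+=(2h+1)(3/2)^{d-h},\qquad a=(\log n/n)^{1/p^+}.$$
Call a side *thin* if it is shorter than $a^2$.

**Algorithm 1** Starting at the root, process each node $t$ as follows.

1. If no side is longer than $\max(a,M(t)^{-1/2})$, make $t$ a leaf.
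2. Otherwise, if $t$ is not significant, cut its longest side at the sample median.
3. Otherwise, find a maximizer of $\hat U$. If it would create a child with more than $d-h$ thin sides, make $t$ a leaf. If not, make the cut.

Each leaf predicts $\hat\mu(t)$. This learner is local and $h$-greedy.

**Theorem 2** *For $1\le h\le d$ and every problem in Section 3, the output of Algorithm 1 satisfies*
$$\mathbb E\|\hat\eta-\eta\|_2^2\le C(\log n/n)^{2/p^+}.$$
*For binary labels, its plug-in classifier has expected excess error at most $C(\log n/n)^{1/p^+}$.*

### 4.3 Discussions

Table 1 collects the results. We have $p^+/p^-<3/2$ for all $h$, and $p^+=p^-$ for $h=1$.

**Table 1** The best exponent $p$ in the worst-case rate $n^{-1/p}$, up to logarithmic factors

| Learners | Exponent | $d=20$ |
|---|---|---|
| Order 1 (CART criterion) | $2(3/2)^d$ | about 6650 |
| Order $h<d$ | between $p^-$ and $p^+$ | about 865 to 1211 for $h=10$ |
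| Order $d$ (Influence) | between $2d+\frac12$ and $2d+1$ | 40.5 to 41 |
| All learners (Yang, 1999); GridCART | $d+2$ | 22 |

**The zero-gain obstacle:** Theorem 1 permits arbitrary cuts wherever the gain is insignificant. Repairing those nodes therefore cannot remove the loss, which is caused by cuts with significant gain.

**The role of Influence:** The exponent is polynomial in $d$ if and only if $d-h=\mathcal O(\log d)$. Conditioning on any fixed number of coordinates leaves it exponential.

**The role of the grid:** We always have $p^-\ge2d+\frac12>d+2$. Without a restriction on the thresholds, no criterion in the hierarchy is minimax in any dimension $d\ge2$.

## 5 Applications to Ensemble Learning

We consider Breiman's regression forest. Each tree is grown on the sample or on a bootstrap resample. At each node, $m$ coordinates are drawn uniformly without replacement. Among the cuts along them that leave samples on both sides, the one with the largest $\hat S$ is made, with ties broken by a fixed order.

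Growth continues until each leaf holds a single distinct sample. The tree may then be pruned in any way, and its leaves predict $\hat\mu$. The forest $\hat\eta$ averages any number of such trees.

**Theorem 3** *Let $q\ge1$ be an integer with $2q-1\le d-2$, and put*
$$\alpha=\Big(1-\frac md\Big)^q,\qquad \nu=\Big(\frac2{q+2}\Big)^{\lfloor(d-2)/(2q-1)\rfloor}.$$
*Suppose that $\alpha\le1/2$. There is an infinitely differentiable, 1-Lipschitz $\eta:[0,1]^d\to[0,1]$, independent of $n$, such that with $Y=\eta(X)$ every such forest satisfies*
$$\mathbb E\|\hat\eta-\eta\|_2^2\ge c\,(\log n)^{-3}\,n^{-3\nu-24\alpha}.$$

**Corollary 4** *If $m\ge100\log d$, then for some such $\eta$ and all large $n$,*
$$\mathbb E\|\hat\eta-\eta\|_2^2\ge n^{-\exp(-\sqrt{m\log d}/6)}.$$

For large $d$, this covers the usual choices $m=\lfloor\sqrt d\rfloor$ and $m=\lfloor d/3\rfloor$. A histogram attains squared error $\mathcal O(n^{-2/(d+2)})$ on the same problems. Random feature selection interrupts the mechanism of Section 4.1 only when the draw misses every trend. Placing trends in many coordinates at once makes this rare.

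## 6 Limitations

The results are worst-case and asymptotic in $n$, and the constants deteriorate rapidly with $d$. They do not predict performance on typical datasets.

The two exponents do not coincide for $h\ge2$, and for these orders the analysis needs a sufficiently large penalty. Theorem 2 concerns Algorithm 1; for unmodified CART we prove only the lower bound. Theorem 3 concerns squared loss with noiseless labels. Lookahead, balance constraints on the cuts, and boosting are not covered.

## 7 Conclusions

We determined the worst-case exponent of greedy tree learning, within a factor $3/2$, for every order between CART and Influence, and exactly for the CART criterion. Averaging before evaluating the gain makes the exponent exponential in the number of averaged coordinates. Influence reduces it to about twice the minimax value. With the usual parameters, random forests still have an exponent that is superpolynomial in the dimension.

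## Appendix A: Properties of the Scores

Uniform bounds like the following also appear in Xu et al. (2026).

**Lemma 5** *There is $C_0=C_0(d)\ge1$ such that, with probability at least $1-n^{-2}$, all boxes, cuts and binnings satisfy*
$$\big|N(t)-n|t|\big|\le C(\sqrt{M(t)}+1)\log n,\qquad|\hat\mu(t)-\mu(t)|\le C/\sqrt{M(t)},$$
$$|\hat S(t,k,s;P)-S(t,k,s;P)|\le C_0\sqrt{|P|/M(t)}.$$
*The same holds for a bootstrap resample.*

*Proof* Consider first the boxes with corners in $n^{-1}\mathbb Z^d$. By Bernstein's inequality and a union bound, $N(t)$ and the sum of the labels in $t$ are within $C(\sqrt{M(t)}+1)\log n$ of their means. For a resample, apply the inequality once more, conditionally on the data.

Both sums are monotone in $t$, and every box lies between two such boxes whose volumes differ by at most $2d/n$. The bounds therefore extend to all boxes. This gives the first two claims, the second being trivial when $M(t)$ is bounded.

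For the third claim, first take $|P|=1$ and assume $u=|t_L|/|t|\le1/2$. Let $C'$ be a large constant.

- If $M(t_L)\ge C'$, the counts have relative error, and the means have additive error, at most $CM(t_L)^{-1/2}$. Hence $|\hat S-S|\le C\sqrt{u/M(t_L)}=CM(t)^{-1/2}$.
- If $M(t_L)<C'\le M(t)$, then $S\le\sqrt u$ and $\hat S\le\sqrt{N(t_L)/N(t)}$ are both at most $CM(t)^{-1/2}$.
- If $M(t)<C'$, the claim is trivial.

For general $P$, each tube has size $M(t)/|P|$, and the triangle inequality applies. □

We call this the *good event*.

Fix $t,k,P$, and let $I_k$ have endpoints $s_0<s_1$ and length $w$. The *profile* of a function along $k$ is $g(y)=(g_b(y))_{b\in P}$, where $g_b(y)$ is its average over $\{x\in b:x_k=y\}$. Let $\bar g$ be the mean of $g$ over $I_k$, and let $\|\cdot\|$ be the root mean square over tubes. Direct calculation gives
$$S(s)=\frac{\|Q(s)\|}{\sqrt{(s-s_0)(s_1-s)}},\qquad Q(s)=\int_{s_0}^s(g-\bar g).\tag{A1}$$

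This defines scores for any bounded function. Each score is a seminorm of the function and is at most its supremum norm. Write $S_k^\star=\sup_sS(s)$, so that $\|Q(s)\|\le wS_k^\star/2$.

Part (a) below is a quantitative form of the boundary-point principle of Fayyad and Irani (1992). Part (c) is related to the split-scale regularity of Xu et al. (2026).

**Lemma 6**

*(a) If $\delta\le1/2$ and $g$ is constant on $I_k\cap[s-\delta,s+\delta]$, then $S(s)\le(1-\delta^2)S_k^\star$.*

*(b) If $|P|=1$ and $g'\ge b>0$ on a subinterval of length $l$, then $S_k^\star\ge bl^2/(8w)$.*

*(c) If the function is 1-Lipschitz, $S(s)\ge0.9S_k^\star$, and $l=\min(s-s_0,s_1-s)$, then $S(s)^2\le128\,l^3/w$.*

*Proof* (a) Let $\rho(s)\le1/2$ be the denominator in (A1). If $[s-\delta,s+\delta]\subset I_k$, then $Q$ is affine there, and
$$\|Q(s)\|\le S_k^\star\,\frac{\rho(s-\delta)+\rho(s+\delta)}2\le S_k^\star\sqrt{\rho(s)^2-\delta^2}.$$
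If the interval covers $I_k$, then $S(s)=0$. Otherwise it passes one end, say $s_0$. Then $Q(y)$ is proportional to $y-s_0$ on $[s_0,s+\delta]$, so $S(s)\le S(s+\delta)/\sqrt2$.

(b) The second difference of $Q$ at the ends and the midpoint of the subinterval is at least $bl^2/4$ and at most $2wS_k^\star$.

(c) If $l\ge w/8$, use $S\le w/2$. Otherwise assume $s=s_0+l$ and put $D=\|g(s_0)-\bar g\|$. The Lipschitz condition gives
$$S(s)\le\sqrt{\frac l{w-l}}\,(D+l/2),\qquad S(s_0+4l)\ge2\sqrt{\frac l{w-l}}\,(D-2l).$$
The hypothesis forces $D\le6l$, and the first inequality proves the claim. □

From now on, let $\delta=32^{-d}$ and $\lambda_0=C_0(1+4/\delta^2)$.

**Lemma 7** *On the good event, the following hold at a node $t$ with $M=M(t)$.*

*(a) Suppose that $t$ is significant and $(k,s,P_0)$ maximizes $\hat U$. Put $S_0=S(t,k,s;P_0)$. Then $S_0\ge M^{-1/2}$, and $S_0\ge(1-\delta^2/2)S_k^\star$ for the binning $P_0$. Moreover, every score at $t$ is at most $S_0+C\sqrt{|P|/M}$.*

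*(b) Suppose that an $h$-greedy tree cuts $t$ at $(k,s)$ and that $\eta=\eta_1+\eta_2$. Assume that, for every binning of order $h$, the profile of $\eta_1$ along $k$ is constant on $I_k\cap[s-\delta,s+\delta]$, and the scores of $\eta_2$ along $k$ are at most $\zeta$. Then every score of order $h$ at $t$ satisfies*
$$S(t,k',s';P)\le C\big(\zeta+\sqrt{|P|/M}\big).\tag{A2}$$

*Proof* (a) Put $e=\sqrt{|P_0|/M}$. Significance gives $S_0\ge(\lambda-C_0)e\ge e$. Maximality in $s$ gives $S_k^\star-S_0\le2C_0e\le\delta^2S_0/2$. Finally, $\max\hat U\le S_0$, and Lemma 5 gives the last claim.

(b) If $t$ is not significant, Lemma 5 suffices. Otherwise, Lemma 6(a) applied to $\eta_1$ gives $S_0\le(1-\delta^2)S_k^\star+2\zeta$. Part (a) then gives $S_0\le S_k^\star\le4\zeta/\delta^2$, and hence (A2). □

## Appendix B: Nested Interactions

### The Construction

For binary words $v$, define intervals $K_v$ recursively. Let $K_\varnothing=[0,1]$, let $\tau_v$ be the increasing affine map taking $K_v$ onto $[-32,32]$, and put
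$$K_{v0}=\tau_v^{-1}[-3,-1],\qquad K_{v1}=\tau_v^{-1}[1,3].$$
Let $2K_v$ be the concentric interval of twice the length. For $|v|<d$, it contains the $\delta$-neighborhood of $K_v$. If $u$ is a proper prefix of $v$, then $\tau_u(2K_v)\subset[-4,4]$. If neither word is a prefix of the other, then $2K_v\cap K_u=\varnothing$.

We use three functions of one variable:

- a smooth $\beta:\mathbb R\to[0,1]$, supported in $[-8,8]$ and equal to 1 on $[-4,4]$;
- a smooth even $\psi$, supported in $[-32,32]$, equal to 1 on $[-12,12]$, with integral zero;
- a Lipschitz $\omega$, supported in $[-32,32]$, with integral zero, to be chosen later.

Put $\beta_j(y)=\beta(y-20j)$ for $j\in\{-1,0,1\}$, and let $\xi$ be a primitive cube root of unity.

Let $G_1,\dots,G_L$ be disjoint subsets of $\{1,\dots,d-2\}$, with $L<d$. Let $D_\ell$ be the set of coordinates outside $G_1\cup\dots\cup G_{\ell-1}$. Assume $|D_L|\ge h+1$, and partition each $D_\ell$ with $\ell\le L$ into $h+1$ nonempty *parts*. For $|v|=\ell-1<L$, define
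$$\phi_v(x)=\operatorname{Re}\prod_{E\text{ a part of }D_\ell}\ \sum_{j=-1}^1\xi^j\prod_{i\in E}\beta_j(\tau_vx_i),$$
$$\Omega_v(x)=\sum_{i\in G_\ell}\omega(\tau_vx_i)\prod_{i'\in D_\ell\setminus\{i\}}\psi(\tau_vx_{i'}).$$
The $\phi_v$ are the interactions and the $\Omega_v$ are the trends. Let $\Phi=\sum_v\phi_v$ and $\Omega=\sum_v\Omega_v$. We have $|\phi_v|\le1$, and at any point at most one word of each length contributes. Hence $\Phi\le L$.

**Lemma 8** *(An intact block is hidden)* *Let $1\le|v|=\ell\le L$, and suppose that $I_i\supset K_v$ for all $i\in D_{\ell+1}$. For $k\in D_{\ell+1}$ and every binning of order $h$, the profiles of all $\phi_u$ and $\Omega_u$ along $k$ are constant on $I_k\cap2K_v$. If $\ell=L$, these functions are themselves constant in $x_k$ on $2K_v$, so no condition on the box or the binning is needed.*

*Proof* Suppose that $u$ equals or extends $v$, which is possible only if $\ell<L$. The cut coordinate and the binned coordinates number at most $h$, so they miss some part $E$ of $D_{|u|+1}$. Every tube contains $K_u$ along each coordinate of $E$. Integrating over these coordinates annihilates both $\phi_u$ and $\Omega_u$.

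If $u$ is a proper prefix of $v$, then $x_k$ enters only through $\beta_j\circ\tau_u$ and $\psi\circ\tau_u$, which are constant on $2K_v$. For any other $u$, each function either does not involve $x_k$ or vanishes for $x_k\in2K_v$. □

**Lemma 9** *(A cut block is exposed)* *There are constants $c_0>0$ and $J$ with the following property. Let $|v|=\ell-1<L$. Suppose that $\tau_vI_i$ meets $[-3,3]$ for every $i\in D_\ell$, and has an endpoint in $[-3,3]$ for some $i\in D_\ell$. If all scores of $\Phi$ at $t$ of order $h$ with $|P|\le J^{h-1}$ are at most $c_0$, then $\tau_vI_i\subset(-12,12)$ for every $i\in D_\ell$.*

*Proof* For a part $E$, let $z_{E,j}$ be the average over $t$ of $\prod_{i\in E}\beta_j(\tau_vx_i)$, and put $z_E=\sum_j\xi^jz_{E,j}$. The first hypothesis gives $z_{E,0}\ge c$.

Call $E$ *broken* if $z_{E,1}z_{E,-1}=0$. In that case $|z_E|\ge z_{E,0}/2\ge c$. The second hypothesis provides a broken part. Call side $k$ *long* if $\tau_vI_k\not\subset(-12,12)$. Then $\tau_vI_k$ contains $(3,12)$ or its reflection.

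Put $e=c_0+1/J$. We claim that if $E\ne E'$ are parts and $E'$ has a long side $k$, then
$$z_{E',j}\,|\operatorname{Re}(\xi^jz_E)|\le Ce,\qquad j=-1,0,1.\tag{B1}$$

Let $A$ contain one coordinate from each of the other $h-1$ parts. Let $\tilde g(y)$ be the average over $t\cap\{x_k=y\}$ of
$$\Phi(x)\,\mathbb I\{|\tau_vx_i|\le4\text{ for all }i\in A\}.$$
Bin each side in $A$ into $J$ parts. Since $\Phi$ is Lipschitz, replacing $x_A$ by an average over its bin changes $\Phi$ by at most $C/J$. By (A1), the integral of $\tilde g$ minus its mean over any subinterval of $I_k$ is therefore at most $Ce$ in absolute value.

On the set $3<|\tau_vy|\le32$, every $\phi_u$ with $u\ne v$ is constant in $x_k=y$. Thus, on this set,
$$\tilde g(y)=\text{const}+b\sum_j\operatorname{Re}(\xi^jz_E)\,z'_j\,\beta_j(\tau_vy).$$
Here $z'_j$ is the average of $\prod_{i\in E'\setminus\{k\}}\beta_j(\tau_vx_i)$. The factor $b\ge c$ is real, because the indicator leaves only the term $j=0$ in each of the other parts.

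The sum vanishes for $8<|\tau_vy|<12$, so the constant is within $Ce$ of the mean of $\tilde g$. For $j=\pm1$, integrate over the intersection of $I_k$ with $\tau_v^{-1}[20j-8,20j+8]$. For $j=0$, integrate over $\tau_v^{-1}(3,4)$ or its reflection. Since $|I_k|\ge c$, this proves (B1).

Now take $e$ small, let $E$ be broken, and suppose that some $E'\ne E$ has a long side. By (B1), $|\operatorname{Re}z_E|\le Ce$. Since $|z_E|\ge c$, it follows that $|\operatorname{Re}(\xi^{\pm1}z_E)|\ge c$. Hence $z_{E',\pm1}\le Ce$ and $\operatorname{Re}z_{E'}\ge c$.

On the other hand, $|\operatorname{Re}z_E|\le Ce$ forces $z_{E,1}+z_{E,-1}>0$, so $E$ has a long side. Exchanging $E$ and $E'$ in (B1) gives $|\operatorname{Re}z_{E'}|\le Ce$, a contradiction.

Thus no other part has a long side. Those parts are then broken, and the same argument shows that $E$ has no long side. □

### Descending a Tree

Fix $\theta_i\in[-3,3]$ for $i\in G_1\cup\dots\cup G_L$. For $|v|=\ell\le L$, define the *fiber* $F(v,\theta)$ by two conditions:

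- $x_i\in K_v$ for $i\in D_{\ell+1}$;
- $\tau_ux_i=\theta_i$ for every proper prefix $u$ of $v$ and every $i\in G_{|u|+1}$.

The root is $t_0=F(\varnothing,\theta)$. We descend in $L$ stages. Stage $\ell$ starts at a node $t_{\ell-1}\supset F(v,\theta)$ with $|v|=\ell-1$, and has two phases.

**Phase (a).** Follow the child containing both $F(v0,\theta)$ and $F(v1,\theta)$ until a cut along $D_{\ell+1}$ has its threshold in $\tau_v^{-1}[-3,3]$. One child of that cut contains $F(v',\theta)$ for some $v'\in\{v0,v1\}$. Move to it.

**Phase (b).** Follow the child containing $F(v',\theta)$. Call a cut *harmful* if it is along $D_{\ell+1}$ with threshold in $K_{v'}$. The phase ends at a node $t_\ell$, specified in each proof, before any harmful cut is passed.

Every node of phase (b) satisfies the geometric hypotheses of Lemma 9 for $v$. The sides of $t_{\ell-1}$ along $G_\ell$ contain $K_v$, so
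$$M(t_\ell)\le CM(t_{\ell-1})\prod_{i\in G_\ell}w_i(t_\ell).\tag{B2}$$
If the descent meets a leaf, that leaf contains a fiber $F(v,\theta)$ with $|v|=L$.

## Appendix C: Proof of Theorem 1

We may assume $h\le d-1$. For $h=d$, use the construction for $d-1$. It has $L=1$, so only the last assertion of Lemma 8 is needed, and that assertion allows every binning.

### Step I: The Targets

Let $L=d-h$, $G_\ell=\{\ell\}$ for $\ell<L$, and $G_L=\{L,\dots,d-2\}$. Thus $|G_L|=h-1$ and $D_{L+1}=\{d-1,d\}$. In this appendix, put
$$1/a=\big\lceil(n/\log n)^{1/p^-}\big\rceil,\qquad\gamma=1/\log n,$$
$$\omega(y)=a\sin(2\pi y/a)\,\mathbb I\{|y|\le4\},\qquad\chi(y)=\sin(2\pi y)\,\mathbb I\{0\le y\le1\}.$$

Take independent uniform signs $\sigma_{vjj'}$. For $|v|=L$ with parent word $u$, define
$$H_v^1=\omega(\tau_vx_{d-1})\,\psi(\tau_ux_d)\prod_{i\in G_L}\psi(\tau_ux_i),$$
$$H_v^2=a\sum_{|j|,|j'|\le1/a}\sigma_{vjj'}\,\chi\Big(\frac{\tau_vx_{d-1}}a-j+\frac14\Big)\chi\Big(\frac{\tau_vx_d}a-j'\Big)\prod_{i\in G_L}\psi(\tau_ux_i).$$
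The labels are Bernoulli with mean
$$\eta=\frac12+\epsilon\Big(L-\Phi+\Omega+\sum_{|v|=L}(\gamma H_v^1+\gamma^2H_v^2)\Big).$$
A small constant $\epsilon>0$ makes $\eta$ 1-Lipschitz with values in $[1/4,3/4]$, for all $n$ and all signs.

Both $H_v^1$ and $H_v^2$ involve only the coordinates in $D_L$, vanish unless these lie in $K_u$, and integrate to zero along each of them. The proof of Lemma 8 therefore applies to them in stages $\ell<L$. At a harmful cut in such a stage, (A2) holds with $\zeta=0$.

Now let $|v|=L$ and $k\in\{d-1,d\}$, and suppose $I_k\supset K_v$. All terms of $\eta$ are constant in $x_k$ on $2K_v$, except $H_v^2$ and, when $k=d-1$, $H_v^1$. The partial integrals of these exceptional terms along $k$ are $\mathcal O(a^2)$ and vanish unless $|\tau_vs|\le4$. There the denominator in (A1) is at least $c$. Hence, at a cut along $k$ with threshold in $K_v$, inequality (A2) holds with
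$$\zeta=C\gamma a^2\ \text{ for }k=d-1,\qquad\zeta=C\gamma^2a^2\ \text{ for }k=d.\tag{C1}$$

### Step II: The Tree Loses Its Samples

Work on the good event. Let $\Theta$ be the set of $\theta\in[-1,1]^{d-1}$ for which each $\theta_i/a$ is within $\gamma^2/(40d)$ of an integer. Then $|\Theta|\ge c\gamma^{2d-2}$.

Fix $\theta\in\Theta$ and run the descent, taking $t_\ell$ to be the first node of phase (b) whose cut is harmful. Assume for now that no leaf is met. Write $M_\ell=M(t_\ell)$, and let $C_1$ be a large constant.

Suppose that $M_\ell\ge C_1a^{-4}$, and let $v$ be the word with which stage $\ell$ began. Up to a constant, $\eta$ differs from $-\epsilon\Phi$ by $\mathcal O(a)$. Thus (A2) allows us to apply Lemma 9, and all factors $\psi(\tau_vx_i)$ with $i\in D_\ell$ equal 1 on $t_\ell$.

For $i\in G_\ell$, the unbinned profile of $\eta$ along $i$ is then a constant plus $\epsilon\omega(\tau_vy)$ on $\tau_v^{-1}[-4,4]$. Its derivative is at least $c$ on a subinterval of $I_i$ of length $c\min(w_i,a)$ next to $\tau_v^{-1}\theta_i$. Lemma 6(b) and (A2) give
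$$c\min(w_i,a^2)\le c\,\frac{\min(w_i,a)^2}{w_i}\le C(\zeta+M_\ell^{-1/2}).$$
For large $C_1$ and $n$, the right side is smaller than $ca^2$. Hence $w_i\le C(\zeta+M_\ell^{-1/2})$.

For $\ell<L$ we have $\zeta=0$, so (B2) gives $M_\ell\le C\max(a^{-4},M_{\ell-1}^{2/3})$. Since $M_0\le a^{-p^-}$, induction yields
$$M_{L-1}\le Ca^{-(2h+5/2)}.$$
For $\ell=L$, either $M_L<C_1a^{-4}$, or all $h-1$ sides in $G_L$ have length at most $Ca^2$. In both cases,
$$M_L\le Ca^{-9/2}.\tag{C2}$$

Let $v$ now be the final word, and let $j$ be the integer nearest to $\theta_{d-1}/a$. Define a segment and a strip by
$$\Lambda=F(v,\theta)\cap\{\tau_vx_{d-1}=\theta_{d-1}\},\qquad Z=\big\{x:\tau_vx_{d-1}/a-j\in[-\tfrac14,\tfrac34]\big\}.$$
We claim that $\Lambda$ lies in a leaf, or in a node $t$ with
$$M(t\cap Z)\le C\gamma^{-2}a^{-3}.\tag{C3}$$

If $M_L<C_1a^{-4}$, take $t=t_L$, of which the strip occupies a fraction $\mathcal O(a)$. Otherwise, follow $\Lambda$ from $t_L$ to a leaf or to the first node $t$ that is cut along $d$ inside $K_v$.

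In the latter case, let $w=w_{d-1}(t)$. The factors $\psi$ in $H_v^1$ equal 1 on $t$, and $H_v^2$ averages to zero along $d$. So the unbinned profile along $d-1$ is a constant plus $\epsilon\gamma\omega(\tau_vy)$ on $K_v$. Lemma 6(b), (A2) and (C1) give
$$c\gamma\min(w,a)^2/w\le C\big(\gamma^2a^2+M(t)^{-1/2}\big).$$

If $w\le a^{3/2}$, then (C2) gives $M(t)\le CwM_L\le Ca^{-3}$. If $w>a^{3/2}$, the left side absorbs the term $\gamma^2a^2$, and
$$M(t)\le C\gamma^{-2}w^2/\min(w,a)^4.$$
Since $M(t\cap Z)\le C\min(1,a/w)M(t)$, this proves (C3).

If the descent met a leaf earlier, that leaf contains the segment $\Lambda$ for some word $v$. Thus the claim holds for every $\theta\in\Theta$ with a suitable $v$.

### Step III: The Signs Cannot Be Recovered

On $\Lambda$ we have $\Phi=L$, and the terms containing $\omega$ contribute at most $0.16\,\epsilon\gamma^2a$ to $\eta$. Wherever $|\chi(\tau_vx_d/a-j')|\ge1/2$, it follows that $|\eta-1/2|\ge c\gamma^2a$, and $\eta-1/2$ has the sign of $\sigma_{vjj'}\chi(\tau_vx_d/a-j')$. There are $r=2/a+1$ periods $j'$, each of length at least $ca$.

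We show that, with probability tending to one, all the segments from Step II satisfy
$$\int_\Lambda|2\eta-1|\,\mathbb I\{\hat f\ne f^\star\}\,dx_d\ge c\gamma^2a.\tag{C4}$$
If $\Lambda$ lies in a leaf, this is immediate, since $\eta-1/2$ takes both signs in every period.

For the other case, condition on the features and the seed. By Lemma 5 and (C3), the node $t$ satisfies
$$N(t\cap Z)\le C\gamma^{-2}a^{-3}\log n.\tag{C5}$$
Fix the following objects:

- a pair $(v,j)$;
- a box $t$ formed from the permitted thresholds that satisfies (C5) and $I_d\supset K_v$;
- an index in the list of $t$;
- the position of $(x_1,\dots,x_{d-1})$ relative to all permitted thresholds.

There are $n^{\mathcal O(1)}$ choices. Each defines a classifier of $x_d$ that depends only on the labels in $t$. Let its guess for $\sigma_{vjj'}$ be its majority sign on the set where $\chi(\tau_vx_d/a-j')\ge1/2$.

Condition also on all signs outside the row $(v,j)$. Let $\mathbb P_1$ be the joint law of this row and the labels in $t$. Let $\mathbb P_0$ be the corresponding law when the terms of this row are deleted from $\eta$.

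Under $\mathbb P_0$ the guesses are independent of the row. By Hoeffding's inequality, fewer than $r/4$ of them are wrong with probability at most $e^{-r/8}$. The deleted terms have size at most $\gamma^2a$ and vanish outside $Z$, so (C5) gives
$$\mathbb E_0\big[(d\mathbb P_1/d\mathbb P_0)^2\big]\le(1+C\gamma^4a^2)^{N(t\cap Z)}\le\exp\big(C\gamma^2a^{-1}\log n\big)=e^{o(r)}.$$
By Cauchy–Schwarz, the same event has $\mathbb P_1$-probability at most $e^{-r/20}$. Since $r$ grows as a power of $n$, a union bound covers all choices. Each wrong guess contributes at least $c\gamma^2a^2$ to the integral, which proves (C4).

Segments with different $(v,\theta)$ are disjoint, and for each $v$ their positions are an affine function of $\theta$ with constant Jacobian. Integrating (C4) over $\Theta$ gives excess error at least $c\gamma^{2d}a$ with probability tending to one. Some fixed choice of the signs therefore gives the stated expectation. □

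## Appendix D: Proof of Theorem 2

Work on the good event. Here $a$ is as in Algorithm 1, so $M_0=n/\log n=a^{-p^+}$.

### Step I: Every Node Keeps Enough Samples

We show by induction on depth that every node has $M\ge ca^{-2}$ and at most $d-h$ thin sides, and that each child $t'$ of a cut along $k$ satisfies
$$M(t')\,w_k(t')^2\ge1/128.\tag{D1}$$

By Lemma 5 and the induction hypothesis, a median cut leaves at least a third of the side to each child. Because line 1 did not apply, this gives (D1) and creates no thin side. For a cut in line 3, Lemmas 7(a) and 6(c) give
$$M(t)^{-1}\le S_0^2\le128\,l^3/w_k,\tag{D2}$$
where $l$ is the shorter new side. This also implies (D1).

To bound $M$ at the new node, list any set of its coordinates in the order of their last cuts, with uncut coordinates first. Let $w_{(j)}$ be the side lengths in this order, and put $\Pi_j=M_0w_{(1)}\cdots w_{(j)}$.

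The node created by the last cut along the $j$-th coordinate has size at most $\Pi_j$. Thus (D1) gives $\Pi_jw_{(j)}^2\ge1/128$, which also holds for uncut coordinates. Consequently,
$$\Pi_j\ge c\,\Pi_{j-1}^{2/3}\ \text{ always},\qquad\Pi_j\ge a^2\Pi_{j-1}\ \text{ if the side is not thin}.$$

Mark $d-h$ coordinates, including all thin ones. Use the first inequality at marked coordinates and the second at unmarked ones. After $i$ marked and $j\le h-1$ unmarked coordinates, in any order, induction gives
$$\Pi_{i+j}\ge c\,a^{-(2(h-j)+1)(3/2)^{d-h-i}}.\tag{D3}$$
Now list all $d$ coordinates, and use the first inequality also at the last unmarked one. The final exponent is $3\cdot\frac23=2$, so $M\ge ca^{-2}$. The constant does not depend on the depth, which completes the induction.

### Step II: The Error in a Leaf

By Step I and Lemma 5, $|\hat\mu(t)-\mu(t)|\le Ca$ in every leaf. It remains to show that $\operatorname{Var}(\eta\mid t)\le Ca^2$. This is clear for leaves from line 1, whose diameters are at most $Ca$.

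A leaf from line 3 has exactly $d-h$ thin sides, and its rejected cut has $l<a^2$. By (D2), $S_0\le Ca^2$ and $M\ge ca^{-4}$. By Lemma 7(a), every score is at most $C(a^2+\sqrt{|P|/M})$.

Call a side *wide* if it is longer than $a$, and let $r\in\{1,\dots,h\}$ be the number of wide sides. Divide each wide side into $J_i=\lceil w_i/a\rceil$ equal parts. Let $\bar\eta$ be the average of $\eta$ on the resulting cells, so that $|\eta-\bar\eta|\le a\sqrt d$.

Fix a wide coordinate $k$, and let $P$ be the binning by the other wide sides. It has order $h$. If $r\ge2$, apply (D3) to the coordinates that are not wide, which gives
$$M/|P|\ge c\,a^{-(2r+1)}a^{r-1}w_k\ge c\,a^{-4}w_k.$$
If $r=1$, the same bound follows from $M\ge ca^{-4}$. In both cases, $S_k^\star\le Ca^2/\sqrt{w_k}$ for this binning.

On a part $[s,s']$ of side $k$, the deviation of $\bar\eta$ from its mean along $k$ equals $(Q(s')-Q(s))J_k/w_k$. Its root mean square over tubes is at most $J_kS_k^\star\le Ca$.

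The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected variances in the individual variables (Boucheron et al., 2013, Theorem 3.1). It gives $\operatorname{Var}(\bar\eta\mid t)\le Ca^2$, and hence $\operatorname{Var}(\eta\mid t)\le Ca^2$.

Summing over the leaves and adding $n^{-2}$ for the complement of the good event proves the theorem. □

## Appendix E: Proofs of Theorem 3 and Corollary 4

### Step I: The Target

Use Appendix B with $h=1$ and $L=\lfloor(d-2)/(2q-1)\rfloor$ groups of size $2q-1$. Take $\omega(y)=\epsilon_1y\psi(y)$.

Let $\kappa$ be smooth, supported in $[-32,32]$, with integral zero and values in $[-1/2,1]$. Choose it so that $cy^2\le1-\kappa(y)\le Cy^2$ on $[-32,32]$. Define
$$W=1-\sum_{|u|=L}\kappa(\tau_ux_{d-1})\kappa(\tau_ux_d),\qquad\eta=\epsilon\big(L-\Phi+(2\|\Omega\|_\infty+\Omega)W\big).$$
Choose $\epsilon_1>0$ so that the term containing $W$ is at most $c_0/2$. Then choose $\epsilon>0$ so that $\eta$ is 1-Lipschitz and at most 1.

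Let $\varrho(x)$ be the distance from $(x_{d-1},x_d)$ to the nearest center of a square $K_u^2$ with $|u|=L$. Then $c\varrho^2\le W\le C\varrho^2$. Since $\Phi=L$ on the fibers with $|v|=L$,
$$\eta\ge c\varrho^2\ \text{ everywhere},\qquad\eta\le C\varrho^2\ \text{ on these fibers}.\tag{E1}$$

The assertion of Lemma 8 about profiles holds for $\eta$. To see this, consider the additional term belonging to a word $u$ of length $L$. On its support, $\Omega$ involves only prefixes of $u$ and does not depend on $x_{d-1},x_d$.

If $u$ equals or extends $v$, integration along a coordinate in $\{d-1,d\}\setminus\{k\}$ annihilates the term. Otherwise no prefix of $u$ equals or extends $v$, and the term is constant in $x_k$ on $2K_v$.

### Step II: One Descent

Fix the training sample of one tree, on its good event, and consider the fully grown tree. Its leaves have $M\le C$, since larger boxes have samples in both halves. Fix $\theta$ with entries in $[-3,3]$.

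We show that, with probability at least $P_*=cn^{-4\alpha}$ over the feature draws, some fiber $F(v,\theta)$ with $|v|=L$ lies in a node of size at most $M_*=Cn^\nu$.

Let $C_1$ be a large constant, chosen last. Call $i\in G_\ell$ *active* if $Mw_i^2\ge C_1$. End phase (b) as soon as $q$ coordinates of $G_\ell$ are inactive. Until then at least $q$ are active, so $M\ge C_1$ and the node is not a leaf. At the end, (B2) gives
$$M(t_\ell)\le CM(t_{\ell-1})^{2/(q+2)}.$$
Completing all stages, or meeting a leaf in phase (a), thus gives the desired node. Only harmful cuts can prevent this.

By Lemmas 5, 6(a) and 8, if the best empirical cut along a coordinate is harmful, its empirical score is at most $CM^{-1/2}$. This constant does not depend on $C_1$.

Call a node of phase (b) *strong* if some cut has $S\ge c_2$, where $c_2>0$ is a small constant. Call it *weak* otherwise.

**Strong nodes.** Declare failure unless the coordinate with the best empirical score is drawn, which has probability at least $1/d$. If it is drawn, the cut is not harmful and has $S\ge c_2/2$. Since $\eta$ is 1-Lipschitz, $S^2$ is at most the length of the shorter new side. The side therefore shrinks by at least $c_2^2/4$, and a descent passes at most $4d/c_2^2$ strong nodes.

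**Weak nodes.** Lemma 9 applies if $c_2\le\epsilon c_0/2$. For $i\in G_\ell$, the profile along $i$ is then affine on $\tau_v^{-1}[-4,4]$. Its slope is a positive constant times the average of $W$ over the node, and hence at least $c$.

By Lemma 6(b), after decreasing $c_2$, the whole side $I_i$ lies in this interval. The score of a cut at relative position $u$ is thus $b_iw_i\sqrt{u(1-u)}$ with $b_i\ge c$. For large $C_1$, two consequences follow from Lemma 5:

- every active coordinate outranks every coordinate whose best cut is harmful;
- the best cut along an active coordinate has $u\in[1/3,2/3]$.

Each cut of the second kind multiplies $M$ by at most $2/3$, so a descent contains at most $\log_{3/2}n$ of them.

Rank the coordinates by their best empirical cuts. The probability that none of the first $i$ is drawn is $T_i=\binom{d-i}m/\binom dm$. The differences $T_{i-1}-T_i$ are nonincreasing, and $T_i\le(1-m/d)T_{i-1}$.

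Let $r$ be the rank of the last active coordinate. The probabilities of a harmful cut and of an active cut satisfy
$$\pi_{\rm harm}\le T_r,\qquad\pi_{\rm act}\ge T_{r-q}-T_r,\qquad T_r\le\alpha T_{r-q}.$$
Hence $\pi_{\rm harm}\le\frac\alpha{1-\alpha}\pi_{\rm act}$. Declare failure at a harmful cut.

Let $A$ count the strong nodes passed, and let $B$ count the active cuts at weak nodes. The preceding bounds show that
$$\mathbb I\{\text{no failure so far}\}\,d^{A}(1-\alpha)^{-B}$$
is a submartingale along the descent. It starts at 1, the descent has at most $n$ steps, and its value never exceeds $C(1-\alpha)^{-\log_{3/2}n}\le Cn^{4\alpha}$. The probability of no failure is therefore at least $cn^{-4\alpha}$.

### Step III: A Bias Shared by All Trees

Call the maximal nodes with $M\le M_*$ *small*. They are disjoint. Call a small node *clean* if all its samples have $\varrho\ge r_0$.

The expected number of samples with $\varrho<r_0$ is at most $Cnr_0^2$. A small node contains the fibers of a set of pairs $(v,\theta)$ of measure at most $CM_*\log n/n$. Take
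$$r_0^2=c'P_*/(M_*\log n)$$
with $c'$ small. By Step II and Fubini's theorem, the expected measure of the pairs $(v,\theta)$ for which the good event holds and the fiber lies in a clean small node is at least $cP_*$.

On such a fiber, the pruned tree $T$ predicts at least $cr_0^2$. If the relevant leaf lies inside the small node, this follows from (E1). Otherwise the leaf is a proper ancestor of that node. It then has $M>M_*$, and its last two sides contain $K_v$. So (E1) and Lemma 5 give $\hat\mu\ge c$. Everywhere else, $T\ge0$.

Let $V$ be the set of points with $\varrho\le\rho$ on all fibers with $|v|=L$. Then $|V|\le C\rho^2$, and
$$\mathbb E\int_V(T-\eta)\ge cP_*r_0^2\rho^2-C\rho^4.$$
Choosing $\rho^2$ as a small multiple of $P_*r_0^2$ makes the right side at least $c\rho^4$.

This bound holds for every tree, and hence for their average. By the Cauchy–Schwarz and Jensen inequalities,
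$$\mathbb E\|\hat\eta-\eta\|_2^2\ge\frac{c\rho^8}{|V|}\ge c\rho^6\ge\frac{cP_*^6}{(M_*\log n)^3}.$$
This proves Theorem 3. □

### Proof of Corollary 4

The hypothesis forces $d>600$. Put $y=\sqrt{m/\log d}\ge10$ and $q=\lceil d/y\rceil$. Also put $z=y\log d=\sqrt{m\log d}$, so that $z\ge60$.

Then $\alpha\le e^{-z}$. Since $d/y\ge\sqrt{d\log d}\ge60$, we have $2/(q+2)\le d^{-1/2}$ and
$$\lfloor(d-2)/(2q-1)\rfloor\ge0.49y-1\ge0.39y.$$
Thus $\nu\le e^{-0.195z}$, and $3\nu+24\alpha\le4e^{-0.195z}<e^{-z/6}$. The strict inequality absorbs the constant and the logarithmic factor. □
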